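# The Rate-Limited Capacity of the Sender-Excited Secret Key Agreement Model Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sender-excited model of Chou, Tan and Draper, Alice sounds a memoryless broadcast channel with a signal fixed in advance, observes one of its three outputs, and sends Bob one public message. The secret key capacity has a single-letter formula when her randomness and her message are unrestricted. We prove that, for general finite channels, a limit on the message rate makes the capacity uncomputable, even to within any fixed number of bits. The same holds if the message is free and the total randomness of the sounding signal is limited. The channel, including its alphabets, and the rate limit are the input to the problem. The channels we use are not degraded.

From each Turing machine we construct a channel and a pair of rates. If the machine halts, the unconstrained capacity is attained at these rates with zero error and zero leakage. If it does not halt, every code that meets either rate limit falls short by a prescribed number of bits, even under weak secrecy. We also show that, at each fixed positive rational discussion rate, no algorithm computes the capacity to arbitrary precision.

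## I. Introduction

Information-theoretic key agreement began with two models [1], [2]. In the source model, nature gives the terminals correlated observations. In the channel model, one terminal creates the correlation by transmitting. Chou, Tan and Draper [3] joined the two: Alice chooses the input of a broadcast channel, and also receives one of its outputs before she speaks in public.

They found the capacity of this model in the absence of rate limits. They then showed that limited discussion changes the problem. Source emulation, in which the input is drawn i.i.d. and treated as part of Alice's source, becomes suboptimal. A combination of wiretap coding and key distillation does better on degraded channels. Their work leaves open how much key a general channel yields when the discussion or the sounding randomness is limited.

We show that this question has no computable answer.

### A. Related Work

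Both parent models remain tractable under rate limits. Csiszár and Narayan [4] gave a single-letter formula for the source model with limited one-way discussion. In the channel model, forward discussion does not raise the key rate above the wiretap secrecy capacity [1], [5]. Watanabe and Oohama [6] solved the wiretap channel with limited encoder randomness. Deterministic excitation was treated in [7].

In [8]–[10], the channel input may depend on a source or on feedback that the sender has already observed. Those papers give bounds that meet for special classes. The model of [3] is more restrictive, because the entire input is chosen before anything is observed.

Uncomputability or undecidability is known for channels with memory [11], for network coding [12], and for Gaussian networks [13]. The closest work is Xiao's proof that quantum capacity is uncomputable [14]. Like ours, it starts from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick [15], [16], which build on MIP\* = RE [17]. The outline of our reduction also appears in [14]: channel uses play the points of a finite action, input letters carry local colorings, and correlations between letters supply the edges. The mechanism in [14] is an entropy difference that becomes additive when the outputs are classical, so a different mechanism is needed here.

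### B. Main Contributions

Theorem 2 reduces the halting problem to approximating the rate-limited capacity of a general finite channel. The system has one sender, one receiver, one eavesdropper and one public message. It involves no channel memory, no adaptive input and no interaction.

The mechanism uses the order of events in the model. Alice commits to her input before she learns the channel state, and decides afterwards which parts of the input to announce. If she has repeated parts of the input at different times, one announcement can serve two channel uses. The same input must, however, work for almost every state sequence. We compare two runs of a code that share an input and have coupled states. The comparison shows that a nearly optimal code contains a finite permutation action that nearly passes a given test.

Two standard tools enter the proof. One is the collision bound from privacy amplification [20]. The other is a stability lemma for three-colorings, of the kind proved by Alon, Dinur, Friedgut and Sudakov [18] following Friedgut, Kalai and Naor [19].

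### C. Paper Organization

Section II defines the model, and Section III gives a multi-letter capacity formula. Section IV states the main theorem and its consequences. Section V constructs the channels. Sections VI and VII contain the combinatorial and the information-theoretic proofs.

### D. Notation

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $d_{\mathrm H}$ is Hamming distance. The vector $X^{n\setminus i}$ is $X^n$ without its $i$th component. A channel is *rational* if its alphabets are finite and its transition probabilities are rational.

## II. Problem Setup

### A. The Secret Key Generation Protocol

Fix a discrete memoryless channel $p(x,y,z|s)$. A code of length $n$ has three stages.

1. *Channel excitation.* Alice draws a private finite random variable $M$ and transmits $S^n=f(M)$. Alice, Bob and Eve then observe $X^n$, $Y^n$ and $Z^n$, respectively.
2. *Public discussion.* Alice announces $\Phi=\phi(M,X^n)$.
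3. *Key generation.* Alice computes $K$ from $(M,X^n)$. Bob computes $\hat K$ from $(\Phi,Y^n)$.

We take $f$ to be deterministic, so that $M$ accounts for all the randomness in the sounding signal. In [3], $f$ may be random. This makes no difference when $M$ is unrestricted, since the extra randomness can be included in $M$. Our converse for limited $M$ does require deterministic $f$. It allows any distribution on $M$, and the codes that prove Theorem 2 use uniform $M$. There is no input cost.

### B. Definitions

**Definition 1 (Secret Key Capacity).** Let $R_M,R_\Phi\in[0,\infty]$. A key rate $R_{\mathrm{SK}}$ is *achievable at* $(R_M,R_\Phi)$ if there is a sequence of codes with the following properties. The alphabets of $M$ and $\Phi$ have asymptotic rates at most $R_M$ and $R_\Phi$, the key alphabet has size $2^{O(n)}$, and

$$
\mathsf P(K\ne\hat K)\to0,\qquad \tfrac1n I(K;Z^n,\Phi)\to0,\qquad \liminf_{n\to\infty} \tfrac1n H(K)\ge R_{\mathrm{SK}}.
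$$

The supremum of these rates is $C_{\mathrm{SK}}(R_M,R_\Phi)$.

**Definition 2 (Perfect Code).** A code is *perfect* if $K=\hat K$ always, and $K$ is uniform and independent of $(Z^n,\Phi)$.

Repeating a perfect code achieves its key rate with infinite reliability and secrecy exponents.

## III. Basic Capacity Results

Source emulation becomes optimal if it is applied to long blocks of input letters. Define

$$
C_n(R)=\frac1n\max\,\big[I(V;Y^n|U)-I(V;Z^n|U)\big].
$$

The maximum is over $p(s^n)$ and Markov chains $U-V-(S^n,X^n)-(Y^n,Z^n)$ with $I(V;S^n,X^n|Y^n)\le nR$. The usual cardinality bounds apply. The following is a routine consequence of [4].

**Proposition 1 (Multi-Letter Formula).** For $0<R<\infty$, we have $C_{\mathrm{SK}}(\infty,R)=\sup_n C_n(R)$.

*Proof.* Independent input blocks with law $p(s^n)$ create a memoryless source in which Alice holds $(S^n,X^n)$. By [4, Thm. 2.6], its one-way key capacity at discussion rate $nR$ is the above maximum over $(U,V)$. This proves achievability.

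Conversely, given a sequence of codes, put $U=\Phi$ and $V=(K,\Phi)$. Then

$$
\begin{aligned}
I(V;Y^n|U)-I(V;Z^n|U)&=H(K|\Phi,Z^n)-H(K|\Phi,Y^n),\\
I(V;S^n,X^n|Y^n)&\le H(K,\Phi|Y^n).
\end{aligned}\tag{1}
$$

By secrecy and Fano's inequality, the first line is $H(K)-o(n)$ and the second is at most $nR+o(n)$. Time sharing with constant auxiliaries removes the excess rate at a vanishing cost. ∎

## IV. Uncomputability Theorem

### A. The Capacity Gap

**Theorem 2.** There is an algorithm that takes a Turing machine and an integer $g\ge1$, and returns a rational channel and integers $C^*,R_M^*,R_\Phi^*\ge g$ with the following properties.

1. $C_{\mathrm{SK}}(\infty,\infty)=C_{\mathrm{SK}}(2R_M^*,2R_\Phi^*)=C^*$.
2. If the machine halts, some perfect code has key rate $C^*$, randomness rate $R_M^*$ and discussion rate $R_\Phi^*$.
3. If the machine does not halt, then
$$
C_{\mathrm{SK}}(\infty,R_\Phi^*+g)\le C^*-g\qquad\text{and}\qquad C_{\mathrm{SK}}(R_M^*+g,\infty)\le C^*-g .
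$$

The proof occupies Sections V–VII.

### B. Consequences and Interpretations

**Corollary 3 (No Constant-Gap Approximation).** Fix $c>0$. For none of the following quantities is there an algorithm that approximates it within $c$ bits, given a rational channel and a positive integer $R$:

- $C_{\mathrm{SK}}(\infty,R)$;
- $C_{\mathrm{SK}}(R,\infty)$;
- the infimum of the discussion rates at which $C_{\mathrm{SK}}(\infty,\infty)$ is achievable.

*Proof.* Apply Theorem 2 with $g>2c$. Any such approximation would decide whether the machine halts. ∎

Part 2 of the theorem supplies a perfect code, while part 3 assumes only weak secrecy. The corollary therefore also holds if achievability requires strong secrecy, or any prescribed positive reliability and secrecy exponents.

The theorem excludes a general single-letter formula of the usual kind. Such a formula maximizes information quantities over distributions on computably bounded alphabets, subject to closed constraints such as Markov chains and information inequalities. Grid search approximates the maximum from above. By part 3, this would enumerate the non-halting machines, which is impossible. For the same reason, no computable function of the channel and $R$ bounds the number of letters needed to come within $c$ bits in Proposition 1.

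Uncomputability does not depend on choosing the discussion rate to suit the channel.

**Corollary 4 (Every Positive Discussion Rate).** Fix a rational $R>0$. No algorithm, given a rational channel and a rational $\delta>0$, approximates $C_{\mathrm{SK}}(\infty,R)$ within $\delta$.

The proof is in Section VII-C.

### C. Connections to Previous Results

With unrestricted randomness, the result needs an input, an observation at the sender, and a limit on discussion. Table I shows what happens when any one is removed.

**Table I.** Capacity for general finite channels when $R_M=\infty$.

| Input $S$ | Alice's output $X$ | Discussion | Capacity |
|---|---|---|---|
| absent | present | limited | single-letter [4] |
| present | absent | limited | single-letter [1], [5] |
| present | present | unlimited | single-letter [3] |
| present | present | limited | uncomputable (Theorem 2) |

Our alphabets grow with the machine and with $g$, and $g$ is small compared with $C^*$. We make no claim about fixed alphabets, approximation within a constant factor, or degraded channels.

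## V. Construction of the Channels

We first turn a test on permutations into a question about two strings. We then build a channel in which these strings say which parts of her input Alice announces.

### A. Permutation Tests

A *test* consists of a finitely generated free group, a finite subset $\mathcal T$ of it, and a family $\mathcal P$ of subsets of $\mathcal T$. When the group acts on a nonempty finite set, a point $v$ *passes* if $\{w\in\mathcal T:wv=v\}\in\mathcal P$.

**Theorem 5 ([15, Thms. 7.3 and 7.4], [16]).** From a Turing machine one can compute a test and a rational $\lambda>0$ such that:

- if the machine halts, every point of some finite action passes;
- otherwise, in every finite action, at least a fraction $\lambda$ of the points fail.

The cited theorems allow a random choice among finitely many conditions; see also [14, Prop. 2]. Requiring all conditions of positive probability gives the form above.

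We modify the test so that colors can identify generators. Call the old generators $e'_2,\dots,e'_d$. Embed their group in the free group on $e_1,\dots,e_d$ by $e_m'\mapsto e_1^{-m}e_m$. Every action of the new group restricts to the old one, so the second assertion of Theorem 5 is preserved.

Let $\nu$ be the homomorphism to $\mathbb Z_{2d+1}$ with $\nu(e_m)=m$. If the old group acts on $\mathcal V$ with all points passing, let the new group act on $\mathcal V\times\mathbb Z_{2d+1}$ by

$$
e_1(v,z)=(v,z+1),\qquad e_m(v,z)=(e_m'v,z+m)\quad(m\ge2).
$$

All points still pass. The second coordinate, denoted $\chi_1$, satisfies

$$
\chi_1(wv)=\chi_1(v)+\nu(w)\tag{2}
$$

for every point $v$ of the new action. From now on we use the modified test.

### B. Charts and Strings

Let $\mathcal W$ be a ball about the identity $1$, in the word metric, that contains $\mathcal T$ and has radius at least one. Its edge set is

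$$
\mathcal E=\{(w,e): w,\,ew\in\mathcal W,\ e\in\{e_1,\dots,e_d\}\},\qquad|\mathcal E|=|\mathcal W|-1 .
$$

The set of *colors* is the group $\mathcal C=\mathbb Z_{2d+1}\times\mathbb Z_{|\mathcal W|^2}$. Put $q=2|\mathcal W|$, and give the colors the distinct weights $\mathrm{wt}(c)\in\{q,q^2,\dots,q^{|\mathcal C|}\}$.

A *chart* is a map $\kappa:\mathcal W\to\mathcal C$ such that:

- the first coordinate of $\kappa(w)-\kappa(1)$ is $\nu(w)$ for all $w$;
- $\{w\in\mathcal T:\kappa(w)=\kappa(1)\}\in\mathcal P$.

A chart is thus a proposed coloring of the neighborhood of a passing point. Adding a constant color to a chart gives a chart.

We may assume that charts exist. If none does, the machine does not halt, by Section VI-A. In that case we start instead from the test that asks a generator to fix the point and its square not to. This test has charts, and every point fails it.

Given charts $\kappa_1,\dots,\kappa_n$, call $x=(i,c)\in[n]\times\mathcal C$ a *site*. It has the chart $\kappa_x=\kappa_i+c$ and the color $\kappa_x(1)$. A *labeling* gives each site a *tag* $\tau_x\in\mathbb Z_3$ and *tokens* $t_x(w)\in\mathbb Z_3$ for $w\in\mathcal W$, subject to

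$$
t_x(w)=\tau_x\quad\text{whenever }\kappa_x(w)=\kappa_x(1).\tag{3}
$$

The token $t_x(w)$ is meant to be the tag of the site $wx$, although no action has been specified.

A labeling defines strings $\mathbf a,\mathbf b$ over $\mathbb Z_3^2$ as follows.

| Index | Entries of $\mathbf a$ | Entries of $\mathbf b$ |
|---|---|---|
| $(x,w)$, with $w\in\mathcal W$ | $\mathrm{wt}(\kappa_x(1))$ copies of $(\tau_x,\tau_x)$ | $\mathrm{wt}(\kappa_x(w))$ copies of $(t_x(w),t_x(w))$ |
| $(x,w,e)$, with $(w,e)\in\mathcal E$ | $(\tau_x,t_x(e))$ | $(t_x(w),t_x(ew))$ |

For each $i$, the sites $(i,c)$ contribute exactly

$$
r=|\mathcal W|\sum_{c\in\mathcal C}\mathrm{wt}(c)+|\mathcal C||\mathcal E|
$$

entries to each string. We list them consecutively in a fixed order of the indices.

**Lemma 6.** From the test and $\lambda$ one can compute a rational $\epsilon>0$ such that the following hold.

1. If the machine halts, there are $n$, charts $\kappa_1,\dots,\kappa_n$, and a permutation $\pi$ of $[nr]$ with this property: every choice of tags extends to a labeling with $\mathbf b_p=\mathbf a_{\pi(p)}$ for all $p$.
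2. Suppose the machine does not halt. Take any $n$, any charts, and any random labeling whose tags are independent and uniform. Then two copies of this labeling can be coupled so that
$$
\mathsf E\,d_{\mathrm H}(\mathbf a,\mathbf a')>\mathsf E\,d_{\mathrm H}(\mathbf b,\mathbf b')+\epsilon nr .
$$

### C. The Channel

Set

$$
\begin{gathered}
k=\max\{4,\lceil20/\epsilon\rceil\},\qquad \mu=3^{|\mathcal C||\mathcal W|}k^{rk^2},\qquad L=\lceil\log(\mu+1)\rceil+(g+3)k^2,\\
\ell=6\mu L,\qquad u=rk^3\ell,\qquad j=8u+u/k .
\end{gathered}
$$

**Input.** A *page* is a matrix over $\mathbb F_{2^\ell}$ with $k^2$ rows of $k$ cells each. Thus $r$ pages hold $u$ bits. The input is $S=(\kappa,\mathsf A,\mathsf B)$. Here $\kappa$ is a chart, and $\mathsf A$ and $\mathsf B$ are tables of $9r$ pages each, indexed by $(p,v)\in[r]\times\mathbb Z_3^2$.

**State.** The channel draws $\theta=(\tau,\xi)$ uniformly from $\mathbb Z_3^{\mathcal C}\times[k]^{r\times k^2}$. The first component supplies the tags. The second *marks* one cell in every row of $\mathsf B$: in row $m$ of each page $\mathsf B[p,v]$, it marks cell $\xi_{p,m}$.

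**Options.** An *option* is a pair $o=(t,\psi)\in\mathbb Z_3^{\mathcal C\times\mathcal W}\times[k]^{r\times k^2}$. There are $\mu$ options, and we fix one of them, $o_0$. The array $\psi$ marks cells of $\mathsf A$ in the same way that $\xi$ marks cells of $\mathsf B$. The array $t$ supplies tokens, which we overwrite by tags wherever (3) requires it.

Hence $(\kappa,\theta,o)$ determines strings $\mathbf a,\mathbf b$ of length $r$. The pages $\mathsf A[p,\mathbf a_p]$ and $\mathsf B[p,\mathbf b_p]$, for $p\in[r]$, are called *open*. Let $G_o$ be the list of unmarked cells in the open pages. It is a function of $(S,\theta)$ and has $2u(1-1/k)$ bits.

**Jamming signal.** Put $h=8rk^2(k-1)$. Fix an $h\times9rk^3$ Vandermonde matrix $\mathsf V$ over $\mathbb F_{2^\ell}$ with distinct nodes, so that any $h$ columns are independent. The field is large enough for this. Regard $\mathsf A$ as a column vector, and put

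$$
J=(\mathsf{VA},\ \text{all marked cells of }\mathsf B).
$$

This has $(h+9rk^2)\ell=j$ bits. We identify it with an element of $\mathbb F_{2^j}$.

**Outputs.** Independently of each other and of $(S,\theta)$, the channel draws the following uniformly:

- $D\in\mathbb F_{2^j}$ and $\eta\in\mathbb F_{2^j}\setminus\{0\}$;
- for each option $o$, a string $\beta_o\in\mathbb F_2^L$ and an $\mathbb F_2$-linear map $\omega_o$ from strings of $2u(1-1/k)$ bits to $\mathbb F_2^L$.

Define

$$
\Lambda_o=\beta_o+\omega_o(G_o),\qquad\Delta=(\Lambda_o-\Lambda_{o_0})_{o\ne o_0},\qquad\tilde D=D+\eta J .
$$

Write $\beta,\omega,\Lambda$ for the lists over all options. The outputs are

$$
X=(\theta,D,\beta),\qquad Y=(\theta,D,\omega,\Lambda),\qquad Z=(\theta,\eta,\tilde D,\omega,\Delta).\tag{4}
$$

The numbers in Theorem 2 are

$$
C^*=j+L,\qquad R_\Phi^*=u-u/k,\qquad R_M^*=9u=j+R_\Phi^* .
$$

The key has two parts. Bob obtains the $L$ bits $\beta_o$ if he learns $G_o$ for some option. The $j$ bits of $D$ are secret if $J$ remains uniform after the discussion. The rate $R_\Phi^*$ pays for only half of $G_o$, so the open pages of the two tables must carry nearly the same information across the block.

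## VI. Proofs of Results in Section V

### A. Proof of Part 1 of Lemma 6

Take an action on $[n]$ in which all points pass and (2) holds. Join two distinct points if they have the form $wi$ and $w'i$ with $w,w'\in\mathcal W$. All degrees are less than $|\mathcal W|^2$, so this graph has a proper coloring $\chi_2$ by $\mathbb Z_{|\mathcal W|^2}$. Put

$$
\kappa_i(w)=(\chi_1(wi),\chi_2(wi)).
$$

Then $\kappa_i(w)=\kappa_i(1)$ exactly when $wi=i$, and each $\kappa_i$ is a chart.

Let the group act on sites by $w(i,c)=(wi,c)$, and set $t_x(w)=\tau_{wx}$. This satisfies (3). Since $\kappa_x(w)=\kappa_{wx}(1)$, the entries of $\mathbf b$ with index $(x,w)$ agree in number and value with those of $\mathbf a$ with index $(wx,w)$. The entry of $\mathbf b$ with index $(x,w,e)$ equals the entry of $\mathbf a$ with index $(wx,w,e)$. As $x\mapsto wx$ is a bijection, these identifications define $\pi$. They do not depend on the tags. ∎

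### B. A Stability Lemma

Let $\tau$ be uniform on $\mathbb Z_3^N$, and let $t$ be jointly distributed with it. For $\mathcal U\subseteq[N]$, define the *$\mathcal U$-coupling* of two copies as follows. Put $\tau'_y=\tau_y$ for $y\in\mathcal U$. For the other $y$, put $\tau'_y=\tau_y\pm1$ with independent fair signs. Then draw $t$ and $t'$ independently from their conditional laws given $\tau$ and $\tau'$.

The next lemma is a variant of the results in [18], [19]. We include its proof.

**Lemma 7.** There is an absolute constant $c_0$ with the following property. Suppose $t\in\mathbb Z_3$, and let $\alpha=\mathsf P(t=t')$ under the $\emptyset$-coupling. Then there are a coordinate $y$ and a permutation $\varpi$ of $\mathbb Z_3$ with $\mathsf P(t\ne\varpi(\tau_y))\le c_0\alpha$.

*Proof.* We may assume that $\alpha$ is below a small absolute constant. Let $\zeta$ be a primitive cube root of unity, and put $F=\zeta^t$. Let $v^{(m)}$ be the Fourier weight of $\mathsf E[F|\tau]$ on characters that involve exactly $m$ coordinates, and write $v=v^{(1)}$. Then

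$$
\tfrac32\alpha-\tfrac12=\operatorname{Re}\mathsf E\big[F\overline{F'}\big]=\sum_m(-\tfrac12)^mv^{(m)}\ge-\tfrac12v-\tfrac18(1-v).
$$

Hence $1-v\le4\alpha$. Let $\varphi=\sum_y\varphi_y(\tau_y)$ be the degree-one part of $\mathsf E[F|\tau]$, and put $v_y=\|\varphi_y\|_2^2$. We have $\|F-\varphi\|_2^2=1-v$. Since $F^2=\bar F$,

$$
\|\varphi^2-\bar\varphi\|_1\le\|\varphi-F\|_2\big(\|\varphi+F\|_2+1\big)\le6\sqrt\alpha .
$$

For functions of degree at most two on $\mathbb Z_3^N$, hypercontractivity bounds the $L^2$ norm by an absolute constant times the $L^1$ norm [21, Ch. 10]. The degree-two part of $\varphi^2-\bar\varphi$ is $2\sum_{y<z}\varphi_y\varphi_z$. Therefore

$$
2v\big(v-\max_yv_y\big)\le4\sum_{y<z}v_yv_z=O(\alpha).
$$

For some $y$ it follows that $\|F-\varphi_y\|_2^2=1-v_y=O(\alpha)$. Rounding $\varphi_y$ to a nearest cube root gives a map $\varpi$ with $\mathsf P(t\ne\varpi(\tau_y))=O(\alpha)$. If $\varpi$ were not injective, we would have $\alpha\ge\frac13-O(\alpha)$, which is false for small $\alpha$. ∎

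### C. Proof of Part 2 of Lemma 6

Suppose no coupling has the stated property. Then, under every coupling, the expected number of agreements between $\mathbf b$ and $\mathbf b'$ exceeds that between $\mathbf a$ and $\mathbf a'$ by at most $\epsilon nr$.

In this proof, *few* means $O(\epsilon n)$. All implied constants are computable from the test and do not depend on $\epsilon$ or $n$.

**Step 1: Each token is close to a single tag.** Under the $\emptyset$-coupling, $\mathbf a$ and $\mathbf a'$ agree nowhere, because every entry of $\mathbf a$ contains a tag. So

$$
\sum_{x,w}\mathsf P\big(t_x(w)=t'_x(w)\big)\le\epsilon nr .
$$

Lemma 7 assigns to each pair $(x,w)$ a site $\sigma(x,w)$ whose permuted tag approximates $t_x(w)$. When (3) applies, we choose $\sigma(x,w)=x$. We call $(x,w)$ a *request* from $x$ to $\sigma(x,w)$.

Replace all tokens by these permuted tags. Each token occurs in boundedly many entries, so few entries change in expectation. Under the $\mathcal U$-coupling, a replaced token agrees with its copy exactly when $\sigma(x,w)\in\mathcal U$.

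Define the demand and supply at a site $y$ by

$$
\mathrm{dem}(y)=\sum_{(x,w):\,\sigma(x,w)=y}\mathrm{wt}(\kappa_x(w)),\qquad\mathrm{spl}(y)=|\mathcal W|\,\mathrm{wt}(\kappa_y(1)).
$$

Let $N_{\mathbf a}(\mathcal U)$ count the indices $(x,w,e)$ with $x,\sigma(x,e)\in\mathcal U$. Let $N_{\mathbf b}(\mathcal U)$ count those with $\sigma(x,w),\sigma(x,ew)\in\mathcal U$. Counting agreements gives, for every set $\mathcal U$ of sites,

$$
\sum_{y\in\mathcal U}\big[\mathrm{dem}(y)-\mathrm{spl}(y)\big]+N_{\mathbf b}(\mathcal U)\le N_{\mathbf a}(\mathcal U)+O(\epsilon n).\tag{5}
$$

**Step 2: Requests reach sites of the right color.** Take $\mathcal U=\{y:\mathrm{dem}(y)>\mathrm{spl}(y)\}$. Each difference in (5) is then a positive multiple of $q>2|\mathcal E|$, while $N_{\mathbf a}(\mathcal U)\le|\mathcal E||\mathcal U|$. So the positive differences sum to $O(\epsilon n)$. Total demand and total supply both equal $n|\mathcal W|\sum_c\mathrm{wt}(c)$. Hence

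$$
\sum_y|\mathrm{dem}(y)-\mathrm{spl}(y)|=O(\epsilon n).
$$

Call $y$ *balanced* if $\mathrm{dem}(y)=\mathrm{spl}(y)$. Few sites are unbalanced, and a balanced site receives boundedly many requests. Moreover, any set of few sites receives few requests, since its total demand is $O(\epsilon n)$.

For a request $(x,w)$ to a balanced site $y$, consider the ratio $\mathrm{wt}(\kappa_x(w))/\mathrm{wt}(\kappa_y(1))$. It is an integer power of $q$ and is at most $|\mathcal W|<q$. Thus it equals $1$ if $y$ has color $\kappa_x(w)$, and is at most $1/2$ otherwise.

These ratios sum to $|\mathcal W|$ at each balanced site. The total number of requests is $|\mathcal W|$ times the number of sites. Therefore all but few requests $(x,w)$ go to a balanced site of color $\kappa_x(w)$.

Call a site *regular* if it is balanced and all its own requests have this property. All but few sites are regular.

**Step 3: Requests compose.** Form a graph on the regular sites with two kinds of edges:

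- $\mathbf a$-edges $\{y,\sigma(y,e)\}$, for generators $e$;
- $\mathbf b$-edges $\{\sigma(x,w),\sigma(x,ew)\}$, for regular $x$ and $(w,e)\in\mathcal E$.

Only edges whose endpoints are both regular are included. The graph has bounded degree. It has no loops, since the endpoints of an edge have different colors.

Call a $\mathbf b$-edge *stray* if it is not an $\mathbf a$-edge. A greedy choice gives an induced matching of the graph that consists of stray edges and contains a constant fraction of them. Let $\mathcal U$ be its vertex set. Then $N_{\mathbf a}(\mathcal U)=0$, every site of $\mathcal U$ is balanced, and $N_{\mathbf b}(\mathcal U)\ge|\mathcal U|/2$. By (5), there are few stray edges. Their endpoints receive few requests.

Thus, for all but few indices $(x,w,e)$, the sites $x$, $y=\sigma(x,w)$ and $z=\sigma(x,ew)$ are regular, and $\{y,z\}$ is an $\mathbf a$-edge. The first color coordinate increases by $\nu(e)$ from $y$ to $z$. If $y=\sigma(z,e')$ for a generator $e'$, then $\nu(e)+\nu(e')=0$ in $\mathbb Z_{2d+1}$, which is impossible. So $z=\sigma(y,e')$, and comparing colors gives $e'=e$. We conclude that

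$$
\sigma(x,ew)=\sigma(\sigma(x,w),e)\quad\text{for all but few }(x,w,e).\tag{6}
$$

**Step 4: A finite action.** Take $w=e^{-1}$ in (6) and use $\sigma(x,1)=x$. The image of the map $\sigma(\cdot,e)$ then misses few sites. We can therefore make this map a permutation by changing it at few sites. Doing so for each generator defines an action on the sites.

The altered sites receive few requests, so $\sigma(x,ew)=e\,\sigma(x,w)$ for all but few indices. For all but few regular $x$, this holds for every $(w,e)\in\mathcal E$. Induction on word length then gives $\sigma(x,w)=wx$ for all $w\in\mathcal W$.

For such $x$, the equality $\kappa_x(w)=\kappa_x(1)$ implies $wx=x$, by the choice of $\sigma$. Conversely, $wx=x$ implies $\kappa_x(w)=\kappa_x(1)$, by regularity. Since $\kappa_x$ is a chart, $x$ passes.

The fraction of failing sites is thus $O(\epsilon)$. Choosing $\epsilon$ so that this is less than $\lambda$ contradicts Theorem 5. ∎

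## VII. Proofs of Results in Section IV

### A. Proof of Achievability in Theorem 2

Suppose the charts are fixed, options $o_1,\dots,o_n$ are chosen as functions of $\theta^n$, and $\Phi$ is a function of $(S^n,\theta^n)$. Suppose also that:

- (i) $(\Phi,\theta^n)$ determines every $G_{i,o_i}$;
- (ii) $J^n$ is uniform given $(\Phi,\theta^n)$.

We claim that $K=(D^n,\beta_{1,o_1},\dots,\beta_{n,o_n})$ is then the key of a perfect code of rate $C^*$.

Bob recovers $K$ by (i). For secrecy, first fix the input and all channel randomness except $\beta^n$. The map $\beta_i\mapsto(\beta_{i,o_i},\Delta_i)$ is a bijection. So these pairs are jointly uniform and independent of the fixed variables. Next, $D^n$ is uniform given $(\Phi,\theta^n,\omega^n,\eta^n)$. By (ii), $\tilde D^n$ is uniform given these variables and $D^n$. Hence $K$ is uniform given $(\Phi,Z^n)$.

*Part 1.* Take $n=1$, any chart, independent uniform tables, and $\Phi=G_{o_0}$. No marked cell of $\mathsf B$ is announced, and at least $h$ cells of $\mathsf A$ are not announced. So (i) and (ii) hold. The rates are $2R_M^*$ and $2R_\Phi^*$. The matching upper bound is (7) below.

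*Part 2.* Take $n$, the charts and $\pi$ from Lemma 6. Index the pages of the whole block by $[nr]\times\mathbb Z_3^2$. Let $M=\mathsf A^n$ be uniform, and set

$$
\mathsf B^n[p,v]=\mathsf A^n[\pi(p),v].
$$

Given $\theta^n$, choose the tokens supplied by Lemma 6. Choose the marks at position $\pi(p)$ of $\mathsf A^n$ to equal those at position $p$ of $\mathsf B^n$. Let $\Phi$ list the unmarked cells in the open pages of $\mathsf B^n$. It has $nR_\Phi^*$ bits. Since $\mathbf b_p=\mathbf a_{\pi(p)}$, it also gives the unmarked cells in the open pages of $\mathsf A^n$. This proves (i).

Now fix $\theta^n$. The marked cells of $\mathsf B^n$, together with $\Phi$, give all but $h$ cells of each table $\mathsf A_i$. The vector $\mathsf{VA}_i$ determines the rest. Thus $\mathsf A^n\mapsto(\Phi,J^n)$ is injective. Both sides have $9un$ bits, so the map is a bijection. This proves (ii). ∎

### B. Proof of the Converse in Theorem 2

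Put $Q=(\Phi,\theta^n,D^n,\omega^n)$, so that $(\Phi,Y^n)$ is equivalent to $(Q,\Lambda^n)$. Given $\Delta_i$, the list $\Lambda_i$ has $2^L$ possible values. Every code therefore satisfies

$$
\begin{aligned}
H(K|\Phi,Z^n)&\le nj+H(K|Q,\Delta^n)\\
&=nj+I(K;\Lambda^n|Q,\Delta^n)+H(K|\Phi,Y^n)\\
&\le nC^*-H(\Lambda^n|K,Q,\Delta^n)+H(K|\Phi,Y^n).
\end{aligned}\tag{7}
$$

This gives $C_{\mathrm{SK}}(\infty,\infty)\le C^*$ and completes part 1.

Suppose now that the machine does not halt and that one of the bounds in part 3 fails. For some large $n$ there is then a code with

$$
H(K|\Phi,Z^n)\ge n(C^*-g-1),\qquad H(K|\Phi,Y^n)\le n,\tag{8}
$$

and

$$
H(\Phi)\le n(R_\Phi^*+g+1)\quad\text{or}\quad H(S^n)\le n(R_M^*+g+1).\tag{9}
$$

We use repeatedly that $(\omega^n,\eta^n)$ is independent of $(S^n,X^n,K,\Phi)$.

**Step 1: The code selects an option at most times.** Put

$$
W_i=(K,\Phi,X^n,\omega^{n\setminus i},\Lambda^{n\setminus i}).
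$$

Then $\omega_i$ is independent of $(W_i,S_i)$. By (7), (8) and the chain rule,

$$
\sum_iH(\Lambda_i|W_i,\omega_i,\Delta_i)\le(g+2)n.\tag{10}
$$

Let $\mathcal B_i$ be the event that, for every option $o$, the realized value of $G_{i,o}$ has conditional probability at most $2^{-\mu L}$ given $W_i$. This event is determined by $(W_i,S_i)$.

Condition on $W_i=w$ and on $\mathcal B_i$, where $z=\mathsf P(\mathcal B_i|W_i=w)>0$. This fixes $\beta_i$ and leaves $\omega_i$ uniform. Draw two independent samples of $(G_{i,o})_o$ from the conditional law. They agree at any given $o$ with probability at most $2^{-\mu L}/z$. If they differ at every $o$, a common uniform $\omega_i$ maps them to the same $\Lambda_i$ with probability $2^{-\mu L}$.

The collision probability of $\Lambda_i$, averaged over $\omega_i$, is therefore at most $(\mu+1)2^{-\mu L}/z$. Shannon entropy is at least collision entropy, so Jensen's inequality gives

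$$
H(\Lambda_i|\omega_i,W_i=w,\mathcal B_i)\ge\mu L-\log(\mu+1)-\log(1/z).
$$

Conditioning on $\Delta_i$ removes at most $(\mu-1)L$ bits. Averaging, and using $z\log(1/z)\le1$, we obtain

$$
H(\Lambda_i|W_i,\omega_i,\Delta_i)\ge\mathsf P(\mathcal B_i)\big(L-\log(\mu+1)\big)-1 .
$$

By (10) and the choice of $L$, it follows that $\sum_i\mathsf P(\mathcal B_i)\le n/k^2$.

Outside $\mathcal B_i$, let $o_i$ be the first option for which $G_{i,o}$ has conditional probability above $2^{-\mu L}$. On $\mathcal B_i$, let $o_i=o_0$. Outside $\mathcal B_i$, the pair $(o_i,W_i)$ leaves fewer than $2^{\mu L}$ values for $G_{i,o_i}$. So

$$
H(G_{i,o_i}|o_i,W_i)\le1+\mu L+2u\,\mathsf P(\mathcal B_i).
$$

Write $G=(G_{i,o_i})_{i\le n}$ and $\Theta=(\kappa^n,\theta^n,o^n)$. Both $G$ and $J^n$ are functions of $(S^n,\Theta)$. There are at most $\mu$ charts and at most $\mu$ states, so

$$
H(\Theta)\le3nL\le un/k^2.\tag{11}
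$$

By (8), $H(K,\beta^n,\Lambda^n|Q)\le(2\mu L+1)n$. These variables, together with $Q$, determine every $W_i$. Adding the bounds yields

$$
H(\Theta,G|Q)\le4\mu Ln+2un/k^2.\tag{12}
$$

**Step 2: The jamming signal stays nearly uniform.** Consider one channel use, and any $W$ such that $(D,J,W)$ is independent of $\eta$. Two distinct values of $(D,J)$ give the same $\tilde D$ with probability at most $2^{1-j}$ over $\eta$. Two applications of Jensen's inequality give

$$
\begin{aligned}
H(\tilde D|W,\eta)&\ge-\mathsf E\log\big(p(D,J|W)+2^{1-j}\big)\\
&\ge H(D|W)-\mathsf E\log\Big(1+\frac{2^{1-j}}{p(D|W)}\Big)\ \ge\ H(D|W)-\log3 .
\end{aligned}
$$

Apply this at time $i$ with $W=(\Phi,\theta^n,\eta^{i-1},\tilde D^{i-1},D_{i+1}^n)$. It shows that $H(\tilde D^i,D_{i+1}^n|\Phi,\theta^n,\eta^i)$ decreases by at most $\log 3$ at each step. Hence

$$
H(\tilde D^n|\Phi,\theta^n,\eta^n)\ge H(D^n|\Phi,\theta^n)-2n .
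$$

Given $\eta^n$, the pairs $(D^n,\tilde D^n)$ and $(D^n,J^n)$ determine each other. Therefore

$$
H(D^n|\Phi,Z^n)\le H(D^n,J^n|\Phi,\theta^n)-H(\tilde D^n|\Phi,\theta^n,\eta^n)\le H(J^n|Q)+2n .
$$

On the other hand, $H(K|Q)\le(\mu L+1)n$, so (8) gives

$$
n(j+L-g-1)\le H(K|\Phi,Z^n)\le H(D^n|\Phi,Z^n)+(\mu L+1)n .
$$

As $L\ge g+4$, we get $H(J^n|Q)\ge nj-\mu Ln$. By (12),

$$
H(J^n|G,\Theta)\ge nj-5\mu Ln-2un/k^2.\tag{13}
$$

**Step 3: Either rate limit bounds the entropy of $G$.** Since $(\theta^n,D^n,\omega^n)$ is independent of $S^n$,

$$
H(G|\Theta)\le I(\Theta,G;S^n)\le I(Q;S^n)+H(\Theta,G|Q)\le H(\Phi)+H(\Theta,G|Q).
$$

We also have $H(G|\Theta)\le H(S^n)-H(J^n|G,\Theta)$. By (12) and (13), either alternative in (9) gives

$$
H(G|\Theta)\le nR_\Phi^*+6\mu Ln+2un/k^2 .
$$

From here on, write $\bar H=H/(un)$. Since $6\mu L=\ell\le u/k^2$ and $k\ge4$, we have shown that

$$
\bar H(G|\Theta)\le1,\qquad\bar H(J^n|G,\Theta)\ge j/u-3/k^2.\tag{14}
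$$

The second bound passes to any fixed number of cells of $J^n$ whose positions are determined by $\Theta$. Their entropy given $(G,\Theta)$ falls short of their length by at most $3un/k^2$.

**Step 4: The open pages of $\mathsf B^n$ are nearly uniform.** The variable $\Theta$ determines a labeling, and hence strings $\mathbf a,\mathbf b$ of length $nr$. Let $A$ and $B$ be the full contents of the open pages of $\mathsf A^n$ and $\mathsf B^n$. Each has $un$ bits.

List the $N=nrk^2$ rows of $B$ as $\rho_1,\dots,\rho_N$, ordered by position in $[nr]$ and then by row number. They are functions of $(S^n,\mathbf b)$. Their marks $\xi_1,\dots,\xi_N$ are independent, uniform, and independent of $S^n$. Write $\rho_m^+$ for the marked cell of row $m$ and $\rho_m^-$ for its other cells.

The marked cells belong to $J^n$ and the others belong to $G$. Since $un=Nk\ell$, (14) and the chain rule give

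$$
N\ell(1-3/k)\le\sum_mH(\rho_m^+|\rho_m^-,\xi_m,\rho^{m-1},\mathbf b).\tag{15}
$$

The choice of $\mathbf b$ may depend on the marks, but only weakly:

$$
\sum_mI(\xi_m;S^n,\mathbf b)\le I(\xi^N;S^n,\mathbf b)\le H(\mathbf b)\le4N/k^2 .
$$

By Pinsker's inequality and Cauchy–Schwarz, each $\xi_m$ can be coupled with a uniform mark independent of $(S^n,\mathbf b)$, so that the probabilities of disagreement $\delta_m$ satisfy $\sum_m\delta_m\le2N/k$.

Condition on whether the two marks agree. This shows that the $m$th term of (15) exceeds the corresponding term for the independent mark by at most $\delta_m\ell+1$. For the independent mark, that term is the average, over the $k$ cells, of the entropy of one cell given the others and $(\rho^{m-1},\mathbf b)$. By the chain rule it is at most $\frac1kH(\rho_m|\rho^{m-1},\mathbf b)$. Thus

$$
N\ell(1-3/k)\le\tfrac1kH(B|\mathbf b)+2N\ell/k+N .
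$$

Since $\ell\ge k$, we conclude that

$$
\bar H(B|\mathbf b)\ge1-6/k.\tag{16}
$$

**Step 5: Two runs with the same input.** Take any joint law of $(S^n,\Theta,\Theta')$ in which both $(S^n,\Theta)$ and $(S^n,\Theta')$ have the law induced by the code. Primes denote quantities computed from $(S^n,\Theta')$. Put $\Sigma=(\Theta,\Theta')$ and

$$
\delta_{\mathbf a}=\frac{\mathsf E\,d_{\mathrm H}(\mathbf a,\mathbf a')}{nr},\qquad\delta_{\mathbf b}=\frac{\mathsf E\,d_{\mathrm H}(\mathbf b,\mathbf b')}{nr}.
$$

The pair $(A,B)$ consists of $G$ and $2un/k$ further bits. So (14) gives $\bar H(A,B|\Sigma)\le1+2/k$. By (11) and (16), $\bar H(B|\Sigma)\ge1-7/k$. Hence $\bar H(A|B,\Sigma)\le9/k$.

Given $B'$ and $\Sigma$, only the pages at positions with $\mathbf b_p\ne\mathbf b'_p$ are needed to specify $B$. Therefore

$$
\bar H(A|A',B',\Sigma)\le\bar H(B|B',\Sigma)+\bar H(A|B,\Sigma)\le\delta_{\mathbf b}+9/k.\tag{17}
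$$

For a lower bound, apply (14) in the second run to the vectors $\mathsf{VA}_i$. Together they have $8un(1-1/k)$ bits. Passing from $(G',\Theta')$ to $(A',B',\Sigma)$ adds at most $2/k+1/k^2$ in normalized entropy. So

$$
\bar H(\mathsf A^n|A',B',\Sigma)\ge8-\frac8k-\frac3{k^2}-\frac2k-\frac1{k^2}\ge8-\frac{11}k .
$$

The pages of $\mathsf A^n$ that are open in neither run hold $(8-\delta_{\mathbf a})un$ bits on average. It follows that

$$
\bar H(A|A',B',\Sigma)\ge\delta_{\mathbf a}-11/k.\tag{18}
$$

Combining (17) and (18), every such joint law satisfies

$$
\delta_{\mathbf a}\le\delta_{\mathbf b}+20/k\le\delta_{\mathbf b}+\epsilon.\tag{19}
$$

Finally, condition on $S^n=s^n$. The charts are then fixed. The tags are still independent and uniform, because the input was chosen before the state. Part 2 of Lemma 6 gives a coupling of two copies of the conditional labeling with $\delta_{\mathbf a}>\delta_{\mathbf b}+\epsilon$.

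Extend it to a coupling of $\Theta$ and $\Theta'$ by drawing the remaining components from their conditional laws. Do this for each $s^n$, and average over $S^n$. The resulting joint law violates (19). This proves part 3. ∎

### C. Proof of Corollary 4

Apply Theorem 2 with $g=\lceil R\rceil$, so that $R_\Phi^*\ge R$. Add an idle letter to the input alphabet. On this letter all three outputs show that the channel is idle, and Alice and Bob also receive the same $C^*-1$ fresh uniform bits.

If the machine halts, use the perfect code for a fraction $R/R_\Phi^*$ of the time and stay idle otherwise. The new channel then has

$$
C_{\mathrm{SK}}(\infty,R)\ge C^*-1+R/R_\Phi^*.\tag{20}
$$

Suppose the machine does not halt, and put $\gamma=1/(R_\Phi^*+1)$. By parts 1 and 3 of Theorem 2, the original channel satisfies $C_{\mathrm{SK}}(\infty,R')\le C^*-1+\gamma R'$ for every $R'>0$. By Proposition 1 and (1), every code of length $m$ for that channel obeys

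$$
H(K|\Phi,Z^m)-H(K|\Phi,Y^m)\le m(C^*-1)+\gamma H(K,\Phi|Y^m).\tag{21}
$$

Take a code for the new channel. Let $T$ record the idle times and the bits delivered at those times. Bob knows $T$, and Eve knows the idle times. Giving $T$ to Eve therefore lowers her equivocation by at most $C^*-1$ times the expected number of idle uses.

Conditional on each value of $T$, what remains is a code for the original channel. Apply (21) to it and average over $T$. This gives

$$
H(K|\Phi,Z^n)\le n(C^*-1)+H(K|\Phi,Y^n)+\gamma H(K,\Phi|Y^n).
$$

By secrecy and Fano's inequality, the new channel has

$$
C_{\mathrm{SK}}(\infty,R)\le C^*-1+R/(R_\Phi^*+1).\tag{22}
$$

The bounds (20) and (22) differ by a computable positive rational. An approximation within one third of that difference would decide whether the machine halts. ∎
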